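# BALANCING LARGE DEVIATIONS FOR ARBITRARY AND DEPENDENT SIMULATION OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ranking and selection, large deviations theory identifies an optimal static allocation of the simulation budget, which depends on the unknown laws of the outputs. The BOLD rule of Chen and Ryzhov learns this allocation from independent samples in a known, regular parametric family, and later work covers unknown light-tailed distributions. We prove that a version of BOLD allocates optimally in the limit for *all* output distributions with finite means. It needs no tuning or forced exploration, and it works even when the classical optimality equations have no solution. We then allow serially dependent output, with a given upper bound on the mixing coefficients. If the bound tends to zero, however slowly, BOLD learns the optimal allocation whenever that allocation is well defined and unique. If the bound does not tend to zero, no procedure has this property.

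## 1 INTRODUCTION

In ranking and selection, a limited number of simulations is divided among finitely many alternatives in order to find the one with the largest mean. Glynn and Juneja (2004) computed the exponential decay rate of the error probability under fixed sampling proportions. They showed that, under regularity conditions, the best proportions solve a system of balance equations. These equations involve the unknown rate functions of the outputs, so the proportions have to be learned during sampling.

Chen and Ryzhov (2019, 2023) do this with the Balancing Optimal Large Deviations (BOLD) rule, which has precursors in Gao et al. (2017) and Shin et al. (2018). Their main theorem says that the balance equations hold in the limit, almost surely. It assumes independent samples from a known parametric family, distinct means, and four regularity conditions on the rate functions. Bandyopadhyay et al. (2024) obtain a convergence rate for a fixed-confidence analogue, with forced exploration, in one-parameter exponential families. To our knowledge, the most general result is that of Chen (2023) and its journal version, where the rate functions of unknown light-tailed distributions are estimated from the data.

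Two common situations lie outside this theory. First, the balance equations may not describe the optimum. A single bounded alternative can leave them with no solution, and the original rule, run with the true rate functions, then samples one alternative forever (Section 5). Second, the output of a steady-state simulation is serially dependent, and its marginal distribution does not determine the optimal allocation.

We treat both situations and obtain three results.

- **Any consistent estimator suffices (Theorem 2).** After a vanishing adjustment to the estimated rate functions, BOLD converges to any unique optimum with positive coordinates, provided only that the estimates converge pointwise. The rate functions may be nonconvex, discontinuous or infinite. A "levelled" variant also handles optima with zero coordinates.
- **Independent output needs no regularity (Theorem 3).** Levelled BOLD allocates optimally in the limit for every choice of distributions with finite means and a unique best.
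- **Dependent output has an exact threshold (Theorem 4).** Under a given bound on the strong mixing coefficients, the optimal allocation can be learned if and only if the bound tends to zero, and in that case levelled BOLD learns it. One fixed procedure covers all polynomial mixing rates.

Chen and Ryzhov control the change in the estimates between successive samples by smoothness and iterated logarithm bounds. Those tools are unavailable here, so we instead compare each single decision with the optimum of the currently estimated problem.

Several ingredients come from earlier work. Sampling an alternative that lags its estimated share, and describing the optimum through a common level of the pairwise rates, both appear in Garivier and Kaufmann (2016). Our adjustment produces a logarithmic penalty like that of Jourdan et al. (2022). Empirical rate functions are studied by Duffy and Williamson (2015), and batching for dependent data by Duffield et al. (1995) and Rohwer et al. (2015). The impossibility proof is a diagonal construction of a kind familiar in ergodic theory (see Ornstein and Weiss 1990).

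## 2 PROBLEM BACKGROUND

There are $M\ge2$ alternatives. Alternative $x$ has an output stream $W_{x,1},W_{x,2},\dots$, and sampling $x$ reveals the next term. Let $\bar W_{x,m}$ be the average of the first $m$ terms. After $n$ samples in total, $N^n=(N^n_1,\dots,N^n_M)$ is the vector of sample sizes, and $\theta^n_x=\bar W_{x,N^n_x}$.

**Assumption 1** The streams are mutually independent. Each is stationary and ergodic, with finite mean $\mu_x$. Exactly one alternative has the largest mean.

We label the best alternative 1; the procedure does not know the labeling. The other means may be tied. The next assumption serves to define the target.

**Assumption 2** For each $x\ne1$ and $u\in U_x=[\mu_x,\mu_1]$, the limits
$$I_x(u)=-\lim_{m\to\infty}\frac1m\log P(\bar W_{x,m}\ge u),\qquad I_1(u)=-\lim_{m\to\infty}\frac1m\log P(\bar W_{1,m}\le u)\tag{1}$$
exist in $[0,\infty]$. They are lower semicontinuous on $U_x$, and $I_x(\mu_x)=I_1(\mu_1)=0$.

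For i.i.d. streams, Assumption 2 always holds. Cramér's theorem on the line needs no exponential moments (Dembo and Zeitouni 2009, Lemma 2.2.5 and Corollary 2.2.19), and gives
$$I_x(u)=-\log\inf_{\gamma\ge0}\mathbb E\,e^{\gamma(W_{x,1}-u)},\tag{2}$$
with $\gamma\le0$ in the case of $I_1$.

For $a,b\ge0$ and $\alpha\in[0,\infty)^M$, define
$$\Gamma_x(a,b)=\inf\{aI_1(u)+bI_x(u):u\in U_x,\ I_1(u)+I_x(u)<\infty\},\qquad\Gamma(\alpha)=\min_{x\ne1}\Gamma_x(\alpha_1,\alpha_x).\tag{3}$$
Either $\Gamma_x\equiv\infty$, or $\Gamma_x$ is finite, concave, nondecreasing and positively homogeneous. In the second case it is continuous on the closed quadrant. Indeed, it is upper semicontinuous as an infimum of linear functions, and lower semicontinuous as a concave function on a polyhedron (Rockafellar 1970, Theorem 10.2).

Let $\Gamma^*$ be the maximum of $\Gamma$ on the closed simplex, and call the maximizers *optimal*. Suppose that $0<\Gamma^*<\infty$ and $\alpha$ is optimal. Then every $x\ne1$ with $\alpha_x>0$ is *binding*, meaning that $\Gamma_x(\alpha_1,\alpha_x)=\Gamma^*$. Otherwise we could lower $\alpha_x$ and rescale.

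We first check that (3) is the static error exponent in this generality.

**Lemma 1** Fix $x\ne1$ and $a,b>0$. There is a countable set $D\subset U_x$ with the following property. Let $A_n,B_n:\mathbb R\to[0,\infty]$ be nonincreasing and nondecreasing, respectively. If $A_n\to aI_1$ and $B_n\to bI_x$ on $D$, then $\inf_{\mathbb R}(A_n+B_n)\to\Gamma_x(a,b)$.

*Proof.* Let $D$ be dense in $U_x$ and contain a minimizer of $aI_1+bI_x$. Evaluating at that minimizer gives the upper bound.

For the lower bound, take $u_n$ attaining the infimum to within $1/n$. Pass to any subsequence along which the projections of $u_n$ onto $U_x$ converge, say to $u$. If $u'\in D$ and $u'>u$, then eventually $u_n<u'$, so $\liminf A_n(u_n)\ge aI_1(u')$. Letting $u'\downarrow u$ gives $\liminf A_n(u_n)\ge aI_1(u)$. This inequality is trivial if $u=\mu_1$. Symmetrically, $\liminf B_n(u_n)\ge bI_x(u)$. ∎

**Proposition 1** If $N^n$ is deterministic and $N^n/n\to\alpha$ with all $\alpha_x>0$, then $-\frac1n\log P(\max_{x\ne1}\theta^n_x\ge\theta^n_1)\to\Gamma(\alpha)$.

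*Proof.* Fix $x\ne 1$. Put $g(u)=P(\theta^n_x\ge u)$ and $s_n=\sup_uP(\theta^n_1\le u)g(u)$. Independence and the inequality $P(g(\theta^n_x)\le t)\le t$ give
$$s_n\le P(\theta^n_x\ge\theta^n_1)\le\int_0^1\min(1,s_n/t)\,dt=s_n(1-\log s_n),$$
where $0\log 0=0$. By Lemma 1, $-\frac1n\log s_n\to\Gamma_x(\alpha_1,\alpha_x)$. A union bound over $x$ completes the proof. ∎

In the regular case of Glynn and Juneja (2004), the optimum solves the *total* and *individual* balance equations
$$\sum_{x\ne1}\frac{I_1(u_x)}{I_x(u_x)}=1,\qquad\Gamma_x(\alpha_1,\alpha_x)=\Gamma_{x'}(\alpha_1,\alpha_{x'})\quad(x,x'\ne1),\tag{4}$$
where $u_x$ attains the infimum in (3). We do not assume that (4) has a solution.

## 3 BALANCING ESTIMATED LARGE DEVIATIONS

An *estimator* turns the first $m$ outputs of $x$ into a nondecreasing function $\hat I^+_{x,m}$ and a nonincreasing function $\hat I^-_{x,m}$. Each maps $\mathbb R$ to $[0,\infty]$, is lower semicontinuous, and vanishes somewhere. The estimator is *consistent* if, for each $x\ne1$ and each fixed $u\in U_x$, almost surely
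$$\hat I^+_{x,m}(u)\to I_x(u)\qquad\text{and}\qquad\hat I^-_{1,m}(u)\to I_1(u).$$

The two monotone branches of the plug-in rate function of Chen and Ryzhov (2019) form a consistent estimator under their assumptions. We use two choices that need no model. For independent output, the *empirical Cramér estimator* is
$$\hat I^\pm_{x,m}(u)=-\log\inf_{\gamma\ge0}\frac1m\sum_{i=1}^me^{\pm\gamma(W_{x,i}-u)}.\tag{5}$$
For dependent output, form $\lfloor m/k\rfloor$ consecutive batches of length $k=k(m)$. The *batch estimator* is
$$\hat I^+_{x,m}(u)=-\frac1k\log\big(\text{fraction of batches with average}\ge u\big),\tag{6}$$
with $\le u$ for $\hat I^-_{x,m}$. The default batch length is $k(m)=\max\{1,\lfloor\sqrt{\log m}\rfloor\}$.

Raw estimates can be zero or infinite, which could exclude an alternative from further sampling. We therefore put $c_m=\log(1+m)$ and use
$$J^\pm_{x,m}=\min\{\hat I^\pm_{x,m},c_m\}+c_m/m.\tag{7}$$
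This adjustment preserves pointwise limits. The function $J^\pm_{x,m}$ has minimum $c_m/m$ and never exceeds $2c_m$.

At stage $n$, the *leader* $y$ is the alternative with the highest sample mean, with ties resolved by a fixed priority order. The other alternatives are its *rivals*. Suppressing $n$, write $A=J^-_{y,N_y}$ and $B_x=J^+_{x,N_x}$, and define
$$\Gamma^n_x(a,b)=\min_u\{aA(u)+bB_x(u)\},\qquad\Gamma^n(\alpha)=\min_{x\ne y}\Gamma^n_x(\alpha_y,\alpha_x).\tag{8}$$
Let $z_x=\Gamma^n_x(N_y,N_x)$ and $z=\min_{x\ne y}z_x$. The sample size that $x$ would need to reach the level $z$ is
$$b_x=\max_u\frac{z-N_yA(u)}{B_x(u)}.\tag{9}$$

These extrema are attained, by semicontinuity and because $A$ is minimal on a right half-line and $B_x$ on a left half-line. From the definitions, $0<b_x\le N_x$, with $b_x=N_x$ when $z_x=z$. Also $\Gamma^n_x(N_y,b_x)=z$, and the maximizers in (9) are exactly the minimizers of $N_yA+b_xB_x$.

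> **Step 0:** Sample each alternative once.
>
> **Step 1:** Find the leader $y$ and the values $z_x$ and $z$.
>
> **Step 2:** For each rival $x$, choose a point $u_x$. In *plain* BOLD, $u_x$ minimizes $N_yA+N_xB_x$. In *levelled* BOLD, $u_x$ attains (9).
>
> **Step 3:** Sample $y$ if
> $$\sum_{x\ne y}\frac{A(u_x)}{B_x(u_x)}>1.\tag{10}$$
> Otherwise, sample a rival with $z_x=z$.
>
> **Step 4:** Update the estimates and go to Step 1.

Figure 1: Plain and levelled BOLD.

Apart from its handling of ties, plain BOLD is the rule of Chen and Ryzhov applied to (7). Levelled BOLD evaluates the same test as if every rival stood at the level $z$, at the cost of one more scalar optimization per rival. Neither variant computes an optimal allocation.

## 4 THEORETICAL ANALYSIS

Like those of Chen and Ryzhov (2019), our guarantees concern the sampling proportions. They do not say that the error probability of the adaptive procedure itself has exponent $\Gamma^*$. Wu and Zhou (2018) and Li and Wan (2026) show that such a conclusion can fail.

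### 4.1 Consistency

We first show that no alternative is abandoned. To handle tied means, we use a fact due to Halász (1976), with a proof for completeness.

**Lemma 2** Let $S_m$ be the partial sums of a stationary ergodic sequence $(X_j)$ with mean zero. Almost surely, $S_m\le0$ for infinitely many $m$.

*Proof.* Let $R_j=\inf_{m\ge j}(S_m-S_j)$. The event $\{R_0=-\infty\}$ is invariant, and we are done if it has probability one. Otherwise $(R_j)$ is finite, stationary and ergodic.

Since $R_{j-1}=\min(0,X_j+R_j)$, the variables $X_j+R_j-R_{j-1}$ are nonnegative. Their averages $(S_m+R_m-R_0)/m$ tend to zero in probability, so the variables vanish by the ergodic theorem. Hence $S_m=R_0-R_m$.

Almost surely, either $R_0$ is below the essential supremum of its law, or it equals that supremum and the supremum is an atom. In both cases, ergodicity gives $R_m\ge R_0$ infinitely often. ∎

**Theorem 1** Under Assumption 1, for any estimator and either variant, $N^n_x\to\infty$ almost surely for all $x$.

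*Proof.* Fix a sample path on which the ergodic theorem and Lemma 2 hold for every centered stream. Let $S$ be the set of alternatives sampled infinitely often. Call the others *abandoned*, and suppose there is at least one. All statements below concern large $n$, when only members of $S$ are sampled. By (7),
$$c_{N_y}+c_{N_x}\le z_x\le\min\{c_{N_y}+2N_xc_{N_x},\ c_{N_x}+2N_yc_{N_y}\}.\tag{11}$$

Suppose the leader is abandoned at arbitrarily late stages. At such a stage, a rival $x\in S$ with $z_x=z$ is sampled. In both variants, its point $u_x$ minimizes $N_yA+N_xB_x$, so $N_xB_x(u_x)\le z_x\le c_{N_x}+O(1)$. Thus $B_x(u_x)\to0$, while $A(u_x)$ stays bounded away from zero. Then (10) holds and the leader is sampled, a contradiction.

So the leader is eventually in $S$ and has an abandoned rival. By (11), $z\le c_{N_y}+O(1)$, and therefore every rival in $S$ has $z_x>z$. It follows that eventually only leaders are sampled.

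If $S=\{y\}$, all rivals are abandoned. In both variants $N_yA(u_x)\le z_x\le c_{N_y}+O(1)$, while $B_x$ stays bounded away from zero. Then (10) fails, a contradiction.

Otherwise, take $x,x'\in S$, where $x$ has the higher priority. Both lead infinitely often, so they have a common mean $\mu$. Each is sampled only while it leads, so $\min(\theta^n_x,\theta^n_{x'})$ is eventually nonincreasing. Its limit is $\mu$, so $\theta^n_x\ge\mu$ for all large $n$. By Lemma 2, $\theta^n_{x'}\le\mu$ at some arbitrarily late stage. After that stage $x'$ never leads and is never sampled, a contradiction. ∎

### 4.2 Convergence of the Allocation

The central step is a deterministic statement about one decision. Let $G^n>0$ be the maximum of $\Gamma^n$ on the simplex, and put $t=t^n=z/G^n$. Since $z=\Gamma^n(N^n)$, homogeneity gives $t\le n$.

**Lemma 3** At each stage, $\Gamma^n$ has a maximizer $\beta=\beta^n$ on the simplex with the following properties.

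(a) If a rival $x$ is sampled, then $N_x\le t\beta_x$.

(b) If levelled BOLD samples the leader, then $N_y\le t\beta_y$.

(c) If plain BOLD samples the leader, then $N_y\beta_x\le N_x\beta_y$ for some rival $x$.

*Proof.* Suppose that $0<r<r'$, that $u$ minimizes $A+rB_x$, and that $u'$ minimizes $A+r'B_x$. Adding the two optimality inequalities gives $B_x(u')\le B_x(u)$. The optimality of $u$ then gives $A(u)\le A(u')$. Therefore
$$A(u)/B_x(u)\le A(u')/B_x(u').\tag{12}$$

Let $v_x$ attain (9). Take $v_x=u_x$ in the levelled variant, and also in the plain variant whenever $b_x=N_x$. Put $h_x=A(v_x)/B_x(v_x)$ and $H=\sum_{x\ne y}h_x$. In the levelled variant, $H$ equals the sum in (10). In the plain variant, $H$ is at most that sum, by (12).

Let $\beta$ be any maximizer. Since $\Gamma^n(t\beta)=z$,
$$t\beta_yA(v_x)+t\beta_xB_x(v_x)\ge z=N_yA(v_x)+b_xB_x(v_x).$$
Equivalently,
$$t\beta_x-b_x\ge h_x(N_y-t\beta_y).\tag{13}$$
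The vector with coordinates $N_y$ and $(b_x)_{x\ne y}$ also has $\Gamma^n$-value $z$, so its total $L$ is at least $t$. Summing (13) over the rivals gives
$$0\ge t-L\ge(H-1)(N_y-t\beta_y).$$

If $H>1$, then $N_y\le t\beta_y$, which proves (b).

If a rival $x$ is sampled, then $H\le1$ and $b_x=N_x$. When $H<1$, we get $N_y\ge t\beta_y$, and (13) gives (a). When $H=1$, we get $L=t$. Then $(N_y,(b_x))/t$ is itself a maximizer, and taking it as $\beta$ gives (a).

For (c), suppose that $N_y\beta_x>N_x\beta_y$ for every rival. Put $h'_x=A(u_x)/B_x(u_x)$, so that $\sum_xh'_x>1$. Define $\beta'_y=\beta_y+\varepsilon$ and $\beta'_x=\beta_x-\varepsilon h'_x$. For small $\varepsilon>0$, we have $\beta'_x/\beta'_y>N_x/N_y$. By (12), a minimizer $w$ of $\beta'_yA+\beta'_xB_x$ satisfies $A(w)\ge h'_xB_x(w)$. Hence
$$\Gamma^n_x(\beta'_y,\beta'_x)\ge\beta_yA(w)+\beta_xB_x(w)\ge G^n$$
for every rival. But $\beta'$ has total less than one, so rescaling it contradicts the definition of $G^n$. ∎

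Next we pass from the estimated problem to the true one.

**Lemma 4** Let Assumptions 1–2 hold, let $\Gamma^*<\infty$, and let the estimator be consistent. Almost surely, the leader is eventually alternative 1 and the following hold.

(a) If points $\alpha^n$ of the simplex converge to $\alpha$ along a subsequence, then along it $\limsup\Gamma^n(\alpha^n)\le\Gamma(\alpha)$. If also $\alpha_1,\alpha_x>0$, then $\Gamma^n_x(\alpha^n_1,\alpha^n_x)\to\Gamma_x(\alpha_1,\alpha_x)$.

(b) $G^n\to\Gamma^*$, and every limit point of $(\beta^n)$ is optimal.

*Proof.* By Theorem 1, the sample means converge, which identifies the leader. Almost surely, the estimates converge on the countable sets given by Lemma 1 for all $x$ and all rational $a,b>0$. Hence $\Gamma^n_x(a,b)\to\Gamma_x(a,b)$ for all such $a,b$. Part (a) follows by comparison with nearby rational points, because $\Gamma^n_x$ is monotone and $\Gamma_x$ is continuous or identically infinite.

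For every $\alpha$ with positive coordinates, (a) gives $\liminf G^n\ge\Gamma(\alpha)$. So $\liminf G^n\ge\Gamma^*$. If $\beta^n\to\beta$ along a subsequence, then along it $\limsup G^n\le\Gamma(\beta)\le\Gamma^*$. This proves (b). ∎

**Theorem 2** Let Assumptions 1–2 hold, let the optimal allocation $\alpha^*$ be unique, and let the estimator be consistent. The following hold almost surely.

(a) Under levelled BOLD, $N^n/n\to\alpha^*$.

(b) If all coordinates of $\alpha^*$ are positive, then under plain BOLD, $N^n/n\to\alpha^*$ and $z_x/n\to\Gamma^*$ for all $x\ne1$. If, in addition, each $\Gamma_x$ is differentiable at $(\alpha^*_1,\alpha^*_x)$, the sum in (10) converges to 1.

Part (b) thus also yields the two balance conditions that form the main result of Chen and Ryzhov (2019).

*Proof.* If $\Gamma^*$ were $0$ or $\infty$, every allocation would be optimal. So $0<\Gamma^*<\infty$, and Lemma 4 gives $\beta^n\to\alpha^*$.

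Suppose that $N^n_x\le(\alpha^*_x+o(1))n$ at the stages where $x$ is sampled. Considering the last such stage before $n$ shows that
$$\limsup_{n\to\infty}N^n_x/n\le\alpha^*_x.\tag{14}$$
By Lemma 3 and $t\le n$, this argument applies to every $x$ under levelled BOLD, and to every $x\ne1$ under plain BOLD. When plain BOLD samples alternative 1, Lemma 3(c) and the positivity of $\alpha^*$ give
$$N^n_1\le\beta^n_1\max_{x\ne1}N^n_x/\beta^n_x\le(\alpha^*_1+o(1))n.$$
So (14) holds for all $x$ in both cases. Since $N^n/n$ and $\alpha^*$ both sum to one, $N^n/n\to\alpha^*$.

In (b), every $x\ne1$ is binding, so $z_x/n\to\Gamma^*$ by Lemma 4(a). The pairs $(A(u_x),B_x(u_x))$ are therefore bounded. Any limit point $(p_x,q_x)$ satisfies $ap_x+bq_x\ge\Gamma_x(a,b)$ for all $a,b>0$, with equality at $(\alpha^*_1,\alpha^*_x)$. Under differentiability, it must be the gradient there. The KKT conditions then give multipliers $\lambda_x\ge0$ with $\lambda_xq_x=\Gamma^*$ and $\sum_x\lambda_xp_x=\Gamma^*$. Hence $q_x>0$ and $\sum_xp_x/q_x=1$. ∎

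### 4.3 Independent Output

For i.i.d. streams we can remove all remaining hypotheses, including uniqueness. The next lemma is of a standard type (compare Duffy and Williamson 2015). We prove it because we need it without tail conditions.

**Lemma 5** For i.i.d. streams satisfying Assumption 1, the estimator (5) is consistent.

*Proof.* Fix $x\ne1$ and $u$; the lower tail is symmetric. Let $f_\gamma(w)=e^{\gamma(w-u)}$, and let $f_\infty$ be the pointwise limit as $\gamma\to\infty$. The strong law and (2) show that the infimum in (5) has limit superior at most $e^{-I_x(u)}$.

For fixed $K$, the function $\min(f_\gamma,K)$ is bounded and continuous in $\gamma$ on the compact set $[0,\infty]$. By the uniform strong law for such families, the limit inferior is at least $\min_{\gamma\in[0,\infty]}\mathbb E\min(f_\gamma,K)$.

As $K\uparrow\infty$, this increases to $\inf_{\gamma\in[0,\infty]}\mathbb Ef_\gamma$, since the functions being minimized are continuous and increasing in $K$ on a compact set. Finally, $\mathbb Ef_\infty=\lim_{\gamma\to\infty}\mathbb Ef_\gamma$, so this infimum equals $e^{-I_x(u)}$. ∎

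Uniqueness can fail in only one nontrivial way.

**Lemma 6** Suppose the streams are i.i.d., $0<\Gamma^*<\infty$, and the optimum is not unique. Then there are a set $T\subset\{2,\dots,M\}$ and constants $p,q_x\in(0,\infty)$, with $\sum_{x\in T}p/q_x=1$, such that $\Gamma_x(a,b)=pa+q_xb$ for $x\in T$ and $\Gamma_x\equiv\infty$ for all other $x\ne1$.

*Proof.* Let $\alpha\ne\alpha'$ be optimal. If $\alpha_1=\alpha'_1$, their coordinatewise minimum would reach $\Gamma^*$ with total less than one. So we may assume $\alpha_1<\alpha'_1$. Then $T=\{x:\alpha_x>\alpha'_x\}$ is nonempty.

Any $x\ne1$ with $\alpha_x>0$ is binding on the open segment from $\alpha$ to $\alpha'$. Let $u$ attain (3) at the midpoint. The linear function $aI_1(u)+bI_x(u)$ is at least $\Gamma^*$ on the segment, with equality at the midpoint, so it is constant there. Hence $u$ attains (3) throughout the segment, and
$$(\alpha'_1-\alpha_1)I_1(u)=(\alpha_x-\alpha'_x)I_x(u).\tag{15}$$

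Take $x\in T$. By (15) and $\Gamma^*>0$, both rates at $u$ are positive and finite. So $\mu_x<u<\mu_1$, and both distributions are nondegenerate. Regard $I_1$ and $I_x$ as Cramér transforms on all of $\mathbb R$. They are conjugates of strictly convex functions, so they are differentiable inside their domains and have infinite slope at finite endpoints (Rockafellar 1970, Theorem 26.3).

If $u$ were interior to both domains, then $aI_1'(u)+bI_x'(u)=0$ for two different ratios $b/a$. This would give $I_x'(u)=0$, which is impossible because $I_x(u)>I_x(\mu_x)$. If $u$ were an endpoint of just one domain, the infinite slope would contradict minimality.

Thus $u$ is the left endpoint of the domain of $I_1$ and the right endpoint of the domain of $I_x$. It is the same point for all $x\in T$, and $\Gamma_x(a,b)=pa+q_xb$ with $p=I_1(u)$ and $q_x=I_x(u)$. In particular, $p\alpha_1<\Gamma^*$.

Now suppose $x\notin T\cup\{1\}$ and $\Gamma_x$ is finite. Then $\Gamma_x(\alpha_1,0)\le p\alpha_1<\Gamma^*$, so $\alpha_x>0$ and (15) applies. It forces $I_1(u)=0$, and hence $I_x(u)>0$. At this point $I_1$ has derivative zero and $I_x$ has positive left slope, again contradicting minimality.

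Therefore $\Gamma_x\equiv\infty$ and $\alpha_x=\alpha'_x=0$ outside $T\cup\{1\}$. Dividing (15) by $q_x$ and summing over $T$ gives $\sum_Tp/q_x=1$. ∎

**Theorem 3** Let the alternatives produce independent i.i.d. samples from arbitrary distributions with finite means and a unique largest mean. Under levelled BOLD with the estimator (5), or with any other consistent estimator,
$$\Gamma(N^n/n)\to\Gamma^*\qquad\text{almost surely.}$$
Equivalently, every limit point of $N^n/n$ is optimal.

*Proof.* If $\Gamma^*\in\{0,\infty\}$, then $\Gamma$ is constant. If the optimum is unique, apply Lemma 5 and Theorem 2. The remaining case is that of Lemma 6, where
$$\Gamma(\alpha)=p\alpha_1+\min_{x\in T}q_x\alpha_x.$$
The weights $p/q_x$ sum to one, so the minimum is at most $p\sum_T\alpha_x$, and hence $\Gamma^*=p$. For $x\notin T\cup\{1\}$, Lemma 4 gives $\beta^n_x\to0$, so $N^n_x=o(n)$ as in (14).

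Fix $x,x'\in T$, and consider a subsequence of stages at which $x$ is sampled. Refine it so that $N^n/n\to\nu$, $\beta^n\to\beta$ and $t^n/n\to\tau$. By Lemma 4, $\beta$ is optimal and
$$\tau p=\lim z/n\le p\nu_1+q_{x'}\nu_{x'}.$$

We claim that $q_x\nu_x\le q_{x'}\nu_{x'}$, and may assume $\nu_x>0$. If $\nu_1>0$, then $z/n=z_x/n\to p\nu_1+q_x\nu_x$, and the claim follows. If $\nu_1=0$, Lemma 3(a) gives
$$q_x\nu_x\le\tau q_x\beta_x\le\tau p\le q_{x'}\nu_{x'}.$$
The middle inequality holds because $x$ is binding at $\beta$ unless $\beta_x=0$.

So $q_xN^n_x\le q_{x'}N^n_{x'}+o(n)$ at the stages where $x$ is sampled. The same then holds at all stages, since $N^n_{x'}$ is nondecreasing. Thus the numbers $q_xN^n_x$, $x\in T$, agree up to $o(n)$. Their minimum is $p\sum_TN^n_x+o(n)$, and so $\Gamma(N^n)=pn+o(n)$. ∎

If the best alternative has a heavy lower tail, or another alternative has a heavy upper tail, then $\Gamma\equiv0$ and there is nothing to learn. The nontrivial cases of Theorem 3 include heavy tails on the opposite sides, non-steep cumulant generating functions, and problems where some supports are disjoint or some alternatives are deterministic.

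### 4.4 Dependent Output

The strong mixing coefficient of stream $x$ is
$$\kappa_x(d)=\sup|P(E\cap F)-P(E)P(F)|.$$
The supremum is over $s\ge1$, events $E$ determined by the first $s$ outputs, and events $F$ determined by the outputs from $s+d$ onward.

**Lemma 7** Let Assumptions 1–2 hold. Let $k(m)\in\{1,\dots,m\}$ be nondecreasing and unbounded, and suppose that for every $x$,
$$k(m)=o(\log m),\qquad k(m)=o\big(-\log\kappa_x(\lfloor m^{1/4}\rfloor)\big).\tag{16}$$
Then the estimator (6) is consistent.

*Proof.* Fix $x\ne1$ and $u$; the lower tail is symmetric. Put $p_k=P(\bar W_{x,k}\ge u)$. For each value $k$ of the batch length, let $m_k$ be the first $m$ with $k(m)=k$, and let $d=\lfloor m_k^{1/4}\rfloor$.

Collect the batches of length $k$ into consecutive groups of $d^2$ batches. Let $Y_i$ be the absolute difference between $p_k$ and the fraction of batches in group $i$ with average at least $u$. The indicators of two batches whose indices differ by at least $d$ have covariance at most $\kappa_x(d)$. Therefore
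$$\mathbb EY_1\le v_k:=(1/d+\kappa_x(d))^{1/2}.$$
The sequence $(Y_i)$ is stationary, so the maximal ergodic inequality gives
$$P\Big(\sup_{j\ge1}\frac1j\sum_{i\le j}Y_i>k^2v_k\Big)\le k^{-2}.$$

By the Borel–Cantelli lemma, only finitely many of these events occur. Hence, for all large $k$ and all $m$ with $k(m)=k$, the fraction in (6) differs from $p_k$ by at most
$$e_k=k^2v_k+d^2/\lfloor m_k/k\rfloor.$$
The second term accounts for the last, incomplete group. By (16), $k^{-1}\log e_k\to-\infty$. So (6) has the same limit as $-k^{-1}\log p_k$, whether that limit is finite or infinite. ∎

The default batch length satisfies (16) whenever $\kappa_x(d)=O(d^{-\delta})$ for some $\delta>0$, and $\delta$ need not be known. In general, let $\bar\kappa$ be a nonincreasing sequence in $[0,1]$. Let $\mathcal C(\bar\kappa)$ be the class of instances that satisfy Assumptions 1–2, have a unique optimum, and have $\kappa_x\le\bar\kappa$ for all $x$.

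**Theorem 4** For every $M\ge2$, the following are equivalent.

(i) $\bar\kappa(d)\to0$.

(ii) For some choice of $k(m)$, levelled BOLD with the estimator (6) satisfies $N^n/n\to\alpha^*$ almost surely on every instance in $\mathcal C(\bar\kappa)$.

(iii) Some procedure, possibly randomized, satisfies $N^n/n\to\alpha^*$ in probability on every instance in $\mathcal C(\bar\kappa)$.

If (i) fails, then (iii) fails even when restricted to the strongly mixing instances in $\mathcal C(\bar\kappa)$.

*Proof.* Under (i), the choice
$$k(m)=\max\Big\{1,\Big\lfloor\min\{\log m,\,-\log\bar\kappa(\lfloor m^{1/4}\rfloor)\}^{1/2}\Big\rfloor\Big\}$$
satisfies the hypotheses of Lemma 7, so Theorem 2 gives (ii). Clearly (ii) implies (iii).

Now suppose that $\bar\kappa\ge3\varepsilon$ for some $\varepsilon>0$. We construct a sequence of instances with one common optimum, together with a limiting instance that has a different optimum.

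*The models.* Alternatives $2,\dots,M$ are i.i.d. $\mathcal N(0,1)$. Alternative 1 produces $1+\sigma_i\xi_i$, where the $\xi_i$ are i.i.d. standard normal and the variances $\sigma_i^2$ are set by an independent, hidden sequence of cycles. A cycle of type 0 has length $\ell_0=1$ and variance 2. A cycle of type $j\ge1$ has an even length $\ell_j\ge2\ell_{j-1}$, chosen below, with variance 3 in its first half and variance 1 in its second half.

Put $w_0=1-\varepsilon$ and $w_j=\varepsilon2^{-j}$ for $j\ge1$. In model $K\in\{0,1,\dots,\infty\}$, each new cycle independently has type $j\le K$ with probability proportional to $w_j/\ell_j$. The pair (type, position) is an irreducible, aperiodic Markov chain. Its stationary law gives each state of type $j$ a mass proportional to $w_j/\ell_j$, and we start the chain in this law. Such a chain is strongly mixing (Bradley 2005, Theorem 3.2), and hence so is the output.

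At time $s+1$, the chain has type 0 with probability at least $1-\varepsilon$. Given this event, the first $s$ outputs are independent of the rest. Conditioning on it changes each probability by at most $\varepsilon$, so $\kappa_1\le3\varepsilon\le\bar\kappa$ in every model.

*The optima.* Given the hidden chain, the sum of the first $m$ outputs of alternative 1 is normal with mean $m$. If $K<\infty$, its variance is $2m+O(\ell_K)$. So $I_1(u)=(1-u)^2/4$.

If $K=\infty$, the variance is at most $3m$. Let $j$ be the smallest type with $\ell_j\ge4m$, so that $2^j<8m$. With probability at least $w_j/4\ge\varepsilon/(32m)$, all $m$ outputs fall in the first half of one cycle of type $j$, and the variance is exactly $3m$. So $I_1(u)=(1-u)^2/6$.

Writing $\sigma^2=2$ or $3$ in the two cases, we have $\Gamma_x(a,b)=\frac12(\sigma^2/a+1/b)^{-1}$. The optimum is unique, with $\alpha^*_1=\sigma/(\sigma+\sqrt{M-1})$. Thus all the models belong to $\mathcal C(\bar\kappa)$. The finite models share one value $\bar a$ of $\alpha_1^*$, and model $\infty$ has a different value.

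*The choice of lengths.* Suppose a procedure succeeds on all strongly mixing instances in $\mathcal C(\bar\kappa)$. Model $K$ depends only on $\ell_0,\dots,\ell_K$. Given these lengths, choose $n_K>K$ so that in model $K$,
$$P\big(|N^{n_K}_1/n_K-\bar a|>2^{-K}\big)\le2^{-K}.$$
Then choose an even $\ell_{K+1}\ge\max(n_K,2\ell_K)$.

The initial law and the cycle-type law of model $K$ are those of model $\infty$, conditioned on the type being at most $K$. We can therefore couple the two models so that they agree until model $\infty$ first shows a type above $K$. By stationarity, this happens within $n_K$ outputs with probability at most
$$\sum_{j>K}w_j(1+n_K/\ell_j)\le2\varepsilon\,2^{-K}.$$
Hence, in model $\infty$, $N^{n_K}_1/n_K\to\bar a$ in probability. This is not the optimal proportion for that model, a contradiction. ∎

Our almost sure conclusions persist under any law that is absolutely continuous with respect to the stationary one. For example, an irreducible positive recurrent chain on a countable state space may be started from a fixed state. The limit is then the optimal allocation for the stationary streams.

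## 5 ILLUSTRATION

Two closed-form examples show why the added generality matters.

*The balance equations can fail.* Let the outputs be i.i.d., with laws $\mathcal N(2,1)$, $\mathcal N(1,1)$, and uniform on $\{-1,0\}$. Wherever $I_3$ is finite, $I_3\le\log2$ and $I_1\ge2$. Hence
$$\Gamma_3\ge2\alpha_1\ge\frac{\alpha_1\alpha_2}{2(\alpha_1+\alpha_2)}=\Gamma_2,$$
so $\alpha^*=(\frac12,\frac12,0)$ and $\Gamma^*=\frac18$.

However, the sum in (4) is always at least $2/\log2>1$. The original balancing rule, supplied with the true rate functions, therefore samples alternative 1 forever, and its limiting allocation has $\Gamma=0$. By Theorem 3, levelled BOLD converges to $\alpha^*$ without knowing the distributions.

*Ignoring dependence can be worse than equal allocation.* Let all outputs be normal with variance one, with $\mu_1=1$ and $\mu_x=0$ otherwise. Suppose stream 2 is a stationary AR(1) process with coefficient $\rho$, and the others are i.i.d. Then $I_2(u)=u^2/(2\sigma^2)$, where $\sigma^2=(1+\rho)/(1-\rho)$. As $\rho\uparrow1$, we have $\Gamma(\alpha)/\Gamma^*\to\alpha_2$ for every fixed $\alpha$ with positive coordinates.

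The allocation computed from the marginal distributions has $\alpha_2=1/(M-1+\sqrt{M-1})$, which is below $1/M$ when $M\ge3$. In contrast, the streams mix geometrically, so both BOLD variants with the default batch estimator converge to the true optimum for every $|\rho|<1$.

## 6 CONCLUSION

The balancing principle of Chen and Ryzhov does not depend on smooth rate functions, a known distributional family, or independent replications. With adjusted estimates and a test evaluated at a common level, it allocates optimally in the limit for all i.i.d. outputs with finite means. For dependent outputs, it succeeds under exactly those mixing bounds that allow any procedure to succeed.

The results are asymptotic. The batch length grows slowly, so dependent output may require large budgets, and we make no claim about finite-sample performance. For dependent output we have also assumed a unique optimum, and it remains open whether this can be avoided.
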